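\documentclass{llncs}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pow}{\mathscr{P}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\cf}{\operatorname{cf}}
\newcommand{\Cof}{\mathsf{Cof}}
\newcommand{\QST}{\ensuremath{\mathbb{QST}}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}

\title{Cardinality and rank in unquantified set theory:
\NP-completeness for countable cardinalities or under GCH,
and undecidability with unionset or powerset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A reduction of constraints over nested sets to arithmetic is given for an unquantified language that has, besides the Boolean operators, singleton and membership, the cardinality and the rank of a set, the levels of the von Neumann hierarchy, ordinal addition, and the constant $\omega$. Cardinalities and ranks are themselves sets, and all constructs may be nested freely.

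Satisfiability is proved \NP-complete over the hereditarily finite sets (with $\omega$ omitted), and over the whole universe when cardinalities are taken of countable sets only. With no restriction, it is \NP-complete under the generalized continuum hypothesis. Some hypothesis is needed here: if ZFC is consistent, it is consistent with the unrestricted problem being undecidable.

Adding either the unionset or the powerset operator makes satisfiability undecidable outright, already over the hereditarily finite sets.
\end{abstract}

\section*{Introduction}

Cantone, De Domenico, Maugeri, and Omodeo \cite{CDMO4} translate conjunctions of literals $x=y\setminus z$, $x\neq y\setminus z$, $x=\{y\}$ into purely Boolean formulae. They intend this as groundwork for reducing set-theoretic satisfiability to integer programming or to the additive theory of cardinals, and they expect that the known reduction for cardinality can be made to treat rank-related constructs too. This paper carries out that program and locates two of its limits. Our language, called \QST, has terms for the cardinality $|x|$, the rank $\rk(x)$, the level $\lev(x)=\V_{\rk(x)}$ of the von Neumann hierarchy, and ordinal sums.

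Cardinality, rank comparison, and the level operator each occur in some classical decidable fragment \cite{FOS80,CCF88}. Their combination raises two new difficulties. First, the size of $\V_n$ is a tower of exponentials, and that size can in turn serve as a rank. So the least model of a short formula can be finite and yet exceed every elementary bound. Second, a single formula expresses the failure of the continuum hypothesis. Figure~\ref{fig:results} shows that, under suitable conditions, satisfiability is nevertheless no harder than for Boolean constraints alone.

\begin{figure}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
Satisfiability of \QST-formulae & Status & \\
\hline
without $\omega$, over hereditarily finite sets & \NP-complete & Thm.~\ref{thm:main}\\
with $|\cdot|$ applied to countable sets only & \NP-complete & Thm.~\ref{thm:main}\\
unrestricted, assuming GCH & \NP-complete & Thm.~\ref{thm:main}\\
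unrestricted, in some generic extension of $L$ & undecidable & Thm.~\ref{thm:indep}\\
with $\bigcup$ or $\Pow$ added & undecidable & Thm.~\ref{thm:undec}\\
\hline
\end{tabular}
\caption{\label{fig:results}Main results}
\end{figure}

\begin{center}------------\end{center}

Sec.~\ref{sec:theory} presents \QST. In Sec.~\ref{sec:flat} we eliminate sets in favor of constraints on ordinals. These involve the function $\alpha\mapsto|\V_\alpha|$, and Sec.~\ref{sec:tower} shows that integer programming stays in \NP{} when the finite part of this function is adjoined. Sec.~\ref{sec:np} deals with the transfinite part and assembles the decision algorithm. Sec.~\ref{sec:undec}, which can be read directly after Sec.~\ref{sec:theory}, shows that multiplication becomes expressible once $x\subseteq\Pow(y)$ is. We work in ZFC, and mention GCH wherever it is used.

\section{The theory \QST}\label{sec:theory}

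The terms of \emph{Quantitative Set Theory} (\QST) are built from set variables and the constants $\varnothing,\omega$ by means of
\[
s\setminus t,\quad s\cup t,\quad s\cap t,\quad \{s\},\quad |s|,\quad \rk(s),\quad \lev(s),\quad s+t .
\]
Its formulae are the propositional combinations of atoms $s=t$, $s\in t$, $s\subseteq t$.

A \emph{set assignment} $M$ maps variables to well-founded sets. The values of $|s|$ and $\rk(s)$ are von Neumann ordinals, namely the cardinality and the rank of the value of $s$. The term $\lev(s)$ denotes the set of all sets of rank less than $\rk(s)$, and $s+t$ denotes the ordinal sum of $\rk(s)$ and $\rk(t)$. Models and satisfiability are defined as usual.

Thus $x=\rk(x)$ says that $x$ is an ordinal, $|x|\in\omega$ that $x$ is finite, and $\rk(x)\in\omega$ that $x$ is hereditarily finite. The sum of two cardinals is $|\kappa+\lambda|$. Linear constraints with binary coefficients are obtained by repeated doubling, using auxiliary variables.

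A model of $\Phi$ is \emph{tame} if every subterm $|s|$ of $\Phi$ has value at most $\omega$. Tameness restricts neither the ranks nor the sets that are not counted. In particular, all models of a formula without $|\cdot|$ are tame.

\subsection{Counting in the von Neumann universe}

Let $\V_\alpha$ be the set of all sets of rank less than $\alpha$, and put $v(\alpha):=|\V_\alpha|$. Then $v(0)=0$, $v(\alpha+1)=2^{v(\alpha)}$, and $v(\omega)=\omega$. The function $v$ is strictly increasing and continuous at limits. Hence $v(\alpha)\geq\alpha$ for all $\alpha$, and $\cf v(\alpha)=\cf\alpha$ for limit $\alpha$. (Limit ordinals are nonzero.) Under GCH, $v(\omega+\gamma)=\aleph_\gamma$.

A set $\V_\beta\setminus\V_\alpha$ with $\alpha<\beta$ is called a \emph{band}.

\begin{lemma}\label{lem:band}
Let $\alpha+\delta=\beta$ with $\delta>0$. The band $\V_\beta\setminus\V_\alpha$ contains $|\delta|$ ordinals. The number of its non-ordinals is $v(\beta)-v(\alpha)-\delta$ if $\beta$ is finite, and $v(\beta)$ otherwise.
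\end{lemma}
\begin{proof}
Only the last claim needs an argument. For infinite $\beta$ the band has $v(\beta)$ members, since $v(\alpha)<v(\beta)$. If $\beta=\gamma+1$, then $v(\beta)>v(\gamma)\geq|\beta|$, so removing the ordinals does not change this number. If $\beta$ is a limit, then $s\mapsto\{s\}$ injects the nonempty members of the band into its non-ordinals.\qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $\alpha<\beta$ with $\beta$ a limit, and let $S$ be the set of ordinals, or the set of non-ordinals, in $\V_\beta\setminus\V_\alpha$. Let $n_1,\dots,n_k$ be nonzero cardinals with sum $|S|$. Then $S$ can be partitioned into parts of sizes $n_1,\dots,n_k$ so that every part of size at least $\cf\beta$ has rank $\beta$.
\end{lemma}
\begin{proof}
Take a sequence of length $\cf\beta$ in $S$ whose ranks increase cofinally in $\beta$. Split it into cofinal subsequences $D_0,\dots,D_k$. Remove from $S$ each $D_i$ with $i\geq1$ and $n_i\geq\cf\beta$. The remainder includes $D_0$, so it still has size $|S|$. Partition it into parts of sizes $n_1,\dots,n_k$, and add each removed $D_i$ to the $i$th part.\qed
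\end{proof}

\subsection{Normal conjunctions}

A \emph{normal conjunction} is a conjunction of atoms of the forms
\begin{gather}
x=y\setminus z,\qquad x=\{y\},\qquad x=\lev(y),\label{eq:setatoms}\\
x=|y|,\qquad x=\rk(y),\qquad x=y+z,\qquad x=\omega.\label{eq:ordatoms}
\end{gather}
A model is \emph{injective} if it gives distinct values to distinct variables.

\begin{lemma}\label{lem:normal}
A nondeterministic polynomial-time procedure turns each \QST-formula $\Phi$ into normal conjunctions, so that $\Phi$ has a (tame) model if and only if some output has a (tame) injective model.
\end{lemma}
\begin{proof}
Rewrite $s\in t$ as $\{s\}\subseteq t$, then $s\subseteq t$ as $s\setminus t=\varnothing$, and $s\cap t$ as $s\setminus(s\setminus t)$. Name every subterm by a variable and collect the defining atoms. Here $\varnothing$ is defined by $e=e\setminus e$, and $x=y\cup z$ by $e=y\setminus x$, $u=x\setminus y$, $u=z\setminus y$ with $u$ new. Add $x=x\setminus e$ for every variable $x$.

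What remains of $\Phi$ is a propositional combination of equalities between variables. Guess an equivalence relation on all variables that makes it true. Output the collected atoms, with equivalent variables identified.\qed
\end{proof}

\section{Reduction of normal conjunctions to constraints on ordinals}\label{sec:flat}

Fix a normal conjunction $\varphi$ with variable set $X\neq\emptyset$. We cut an initial part of the universe into bands, and each band into finitely many cells. A layout records which cells make up each variable. It also records which cell holds the value of that variable as an \emph{element}.

\begin{definition}
A \emph{layout} $\Lambda$ for $\varphi$ consists of:
\begin{itemize}
\item a finite set $C=C_0\uplus\dots\uplus C_{m-1}$ of \emph{cells}, and a set $O\subseteq C$ of \emph{ordinal cells};
\item for each $x\in X$, an index $\rho(x)<m$, a set $[x]\subseteq C$, and a cell $p(x)\in C_{\rho(x)}$;
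\item for each $x$ with $\rho(x)>0$, a cell $w(x)\in[x]\cap C_{\rho(x)-1}$.
\end{itemize}
Writing $C_{<j}$ for $\bigcup_{i<j}C_i$, we require:
\begin{enumerate}[label=\textup{(L\arabic*)},leftmargin=*]
\item $[x]\subseteq C_{<\rho(x)}$, and the maps $x\mapsto[x]$ and $x\mapsto p(x)$ are injective;
\item $p(x)\in O$ if and only if $[x]=O\cap C_{<\rho(x)}$;
\item for the atoms of $\varphi$ of the three forms \eqref{eq:setatoms}, respectively, $[x]=[y]\setminus[z]$, $[x]=\{p(y)\}$, and $[x]=C_{<\rho(y)}$;
\item $p(x)\in O$ for each atom of $\varphi$ of a form \eqref{eq:ordatoms}, and $\rho(x)=\rho(y)$ for each atom $x=\rk(y)$.
\end{enumerate}
\end{definition}

With $\Lambda$ we associate a system $\Sigma_\Lambda$. Its unknowns are ordinals $\alpha_0,\dots,\alpha_m$ and nonzero cardinals $n_c$ for $c\in C$. We write $\alpha(x):=\alpha_{\rho(x)}$ and $B_j:=\V_{\alpha_{j+1}}\setminus\V_{\alpha_j}$, and $\sum$ denotes cardinal sum.
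\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $0=\alpha_0<\dots<\alpha_m$. For each $x$, $\alpha_{\rho(x)+1}=\alpha(x)+1$ and $n_{p(x)}=1$.
\item For each $j<m$, the sums $\sum_{c\in C_j\cap O}n_c$ and $\sum_{c\in C_j\setminus O}n_c$ are the numbers of ordinals and of non-ordinals in $B_j$.
\item If $\rho(x)>0$, then either $\alpha(x)=\alpha_{\rho(x)-1}+1$, or $\alpha(x)$ is a limit and $\cf\alpha(x)\leq n_{w(x)}$.
\item For the atoms $x=|y|$, $x=y+z$, and $x=\omega$ of $\varphi$, respectively,
\[
\textstyle\alpha(x)=\sum_{c\in[y]}n_c,\qquad\alpha(x)=\alpha(y)+\alpha(z),\qquad\alpha(x)=\omega .
\]
\end{enumerate}
A solution is \emph{tame} if the cardinal sums in (A4) are at most $\omega$.

An \emph{ordinal constraint} is a conjunction of atoms
\[
a<b,\quad a+b=c,\quad a=1,\quad a=\omega,\quad a=|b|,\quad a=v(b),\quad \Cof(a,b),
\]
with unknowns ranging over the ordinals. The atom $\Cof(a,b)$ says that $a$ is a limit, $b$ is a cardinal, and $\cf a\leq b$.

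Suppose we choose which $\alpha_j$ are finite, and one alternative in each instance of (A3). Introduce unknowns $\delta_j$ with $\alpha_j+\delta_j=\alpha_{j+1}$, spell out (A2) by Lemma~\ref{lem:band}, write cardinal sums as $|\kappa+\lambda|$, and name all subterms. Then $\Sigma_\Lambda$ becomes an ordinal constraint, of length polynomial in those of $\varphi$ and $\Lambda$. We call it a \emph{branch} of $\Sigma_\Lambda$. The system is solvable if and only if some branch is.

\subsection*{Translation examples}

\begin{example}
The conjunction $x=\{y\}\wedge y=\{x\}$ has no layout. By (L3) and (L1), its first atom forces $\rho(y)<\rho(x)$ and its second forces the opposite.
\end{example}

\begin{example}
The formula $x_0=4\wedge\bigwedge_{i<n}x_{i+1}=|\lev(x_i)|$ has a single model, with values $4,16,v(16),v(v(16)),\dots$ So even a finite solution of $\Sigma_\Lambda$ may be far too large to write down.
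\end{example}

\begin{example}
The formula $\omega\in|x|\wedge|x|\in|\lev(\omega+1)|$ is satisfiable exactly when the continuum hypothesis fails. For infinite $y$, there is an $x$ with $\rk(x)=|y|\wedge|x|\in|y|$ exactly when $|y|$ is singular. This is why (A3) mentions cofinality.
\end{example}

\subsection{If $\Sigma_\Lambda$ is solvable, then $\varphi$ is satisfiable}

\begin{lemma}\label{lem:lift}
If $\Sigma_\Lambda$ has a solution, then $\varphi$ has an injective model.
\end{lemma}
\begin{proof}
By (A2), we can partition each $B_j$ into sets $S_c$ of sizes $n_c$, for $c\in C_j$, so that the ordinal cells receive exactly the ordinals. When $\alpha_{j+1}$ is a limit we do so as in Lemma~\ref{lem:split}. Put $Fx:=\bigcup_{c\in[x]}S_c$, and let $e_x$ be the only member of $S_{p(x)}$.

By (L1) and (A3), $Fx$ has rank $\alpha(x)$. By (A1), so does $e_x$. Both $x\mapsto Fx$ and $x\mapsto e_x$ are injective, and (L2) says that
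\begin{equation}\label{eq:ordmatch}
e_x=\alpha(x)\quad\Longleftrightarrow\quad Fx=\alpha(x).
\end{equation}
By (L3), (L4), and (A4), the assignment $F$ satisfies all atoms of $\varphi$ except possibly those of the form $x=\{y\}$. For these we have $Fx=\{e_y\}$.

We now define a rank-preserving permutation $\pi$ of $\V_{\alpha_m}$ that fixes all ordinals and sends each $e_x$ to the image $\pi[Fx]$. Suppose that $\pi$ is defined on $\V_\gamma$, where $\gamma<\alpha_m$. Prescribe
\[
\gamma\mapsto\gamma,\qquad e_x\mapsto\pi[Fx]\quad\text{for all $x$ with }\alpha(x)=\gamma .
\]
The sets $\pi[Fx]$ here are already defined, pairwise distinct, and of rank $\gamma$. Moreover $\pi[Fx]=\gamma$ holds exactly when $Fx=\gamma$, and hence, by \eqref{eq:ordmatch}, exactly when $e_x=\gamma$. So the prescription is a finite partial injection on the sets of rank $\gamma$. Extend it to a permutation of those sets. This completes the recursion.

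Put $Mx:=\pi[Fx]$. The map $S\mapsto\pi[S]$ is injective and preserves differences, cardinalities, and ranks. It also fixes ordinals and levels. Hence $M$ is injective and satisfies all atoms other than the singleton atoms. For an atom $x=\{y\}$ we get $Mx=\{\pi(e_y)\}=\{My\}$.\qed
\end{proof}

\subsection{Each injective model of $\varphi$ yields a small solvable layout}

The last step of the next proof is the exchange argument of Eisenbrand and Shmonin \cite{ES06}, which Kuncak and Rinard \cite{KR07} applied to flat sets.

\begin{lemma}\label{lem:layout}
If $\varphi$ has a (tame) injective model, then it has a layout $\Lambda$, with $m\leq3|X|$ and $\mathcal{O}(|\varphi|^2)$ cells, such that $\Sigma_\Lambda$ has a (tame) solution.
\end{lemma}
\begin{proof}
Let $M$ be the model. Let $\alpha_0<\dots<\alpha_m$ list $0$, the ranks of the sets $Mx$, their successors, and their predecessors where these exist. Define $\rho$ by $\alpha_{\rho(x)}=\rk(Mx)$.

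Put two members of $\V_{\alpha_m}$ in the same cell when they lie in the same $B_j$, are both ordinals or both non-ordinals, belong to the same sets $Mx$, and are equal to the same sets $Mx$. Let $C_j$ consist of the cells included in $B_j$, let $O$ consist of the cells made of ordinals, and let $[x]$ consist of the cells included in $Mx$. Put $n_c:=|c|$ and $p(x):=\{Mx\}$. If $\rho(x)>0$, one of the finitely many cells in $[x]$ has rank $\alpha(x)$; take it as $w(x)$. Then (L1)--(L4) and (A1)--(A4) hold.

It remains to reduce the number of cells. Let $D=\mathcal{O}(|\varphi|)$ be the number of cardinal sums in (A2) and (A4). We \emph{protect} the following $\mathcal{O}(|\varphi|^2)$ cells:
\begin{itemize}
\item all $p(x)$ and $w(x)$;
\item one witness for each true inequality $[x]\neq[y]$ or $[x]\neq O\cap C_{<\rho(x)}$;
\item for each infinite sum, one of its cells $c$ such that $n_c$ equals the sum.
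\end{itemize}
Deleting unprotected cells, or changing their sizes, can affect only the values of the $D$ sums. Delete all unprotected infinite cells. This changes no sum.

Let $N$ unprotected cells remain, and suppose that $2^N>(N+1)^D$. Each cell has a nonzero incidence vector in $\{0,1\}^D$, recording the sums in which it occurs. Two different sets of unprotected cells must have the same total incidence vector. Removing their common part leaves disjoint nonempty sets $I,J$ with this property. Subtract $\min_{c\in I}n_c$ from the sizes in $I$, add it to the sizes in $J$, and delete the cells of size zero. No sum changes, and $N$ decreases. Eventually $2^N\leq(N+1)^D$, so $N=\mathcal{O}(D\log D)$.\qed
\end{proof}

\section{Integer programming with the tower function is in \NP}\label{sec:tower}

A \emph{tower system} consists of inequalities $Az\leq b$, with integer coefficients in binary, and equations $z(y_j)=v(z(x_j))$ for $j=1,\dots,k$. The unknown $z$ ranges over $\N^d$, and $z(x)$ is its entry at the coordinate $x$.

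Using copies, we may assume that the coordinates $x_j,y_j$ are all distinct. By guessing the order of the arguments and merging equal ones, we may also assume that $Az\leq b$ implies $z(x_1)<\dots<z(x_k)$.

Let $P:=\{z\in\mathbb{R}^d\mid z\geq0,\ Az\leq b\}$, and let $\|\cdot\|$ be the maximum norm. We use a standard fact about polyhedra \cite[Chapters 7, 8, and 10]{Sch86}. One can compute in polynomial time an integer $H\geq\max(d,2)$ such that each $z\in P$ can be written as
\begin{equation}\label{eq:decomp}
z=q+\sum_{l=1}^{d}\mu_l\,g_l ,
\end{equation}
with $q\in P$, real $\mu_l\geq0$, $g_l\in\N^d$, $Ag_l\leq0$, and $\|q\|,\|g_l\|\leq H$.

Put $G:=4H^{d+2}$ and $K:=2\lceil\log_2G\rceil$, and let $T=v(L)$ be the least value of $v$ with $T\geq K$. Then $L\leq T<2^K$, so $T$ has polynomially many bits. We have
\begin{equation}\label{eq:growth}
Gu<2^u\qquad\text{for all }u\geq T,
\end{equation}
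because $G\leq2^{u/2}$ and $u<2^{u/2}$. By Proposition~\ref{prop:res} in the Appendix, for each modulus $Q\leq H^d$,
\begin{equation}\label{eq:stable}
v(n)\bmod Q\quad\text{is the same for all integers }n>T.
\end{equation}

We represent a solution by a small point, together with directions along which the large values of $v$ can be reached one after another.

\begin{definition}
A \emph{certificate} consists of an index $0\leq s\leq k$ and vectors $z^0,r_{s+1},\dots,r_k\in\N^d$ such that:
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=*]
\item $z^0\in P$ and $\|z^0\|\leq GT$;
\item $z^0(y_j)=v(z^0(x_j))\leq T$ for $j\leq s$, and $z^0(x_j)>L$ for $j>s$;
\item $Ar_j\leq0$, $\|r_j\|\leq H$, and $r_j(y_j)>0$; moreover $r_j$ vanishes at $x_1,\dots,x_j$, at $y_1,\dots,y_{j-1}$, and wherever $z^0$ is at most $T$;
\item $z^0(y_j)\equiv v(z^0(x_j))\pmod Q$ for $j>s$, where $Q:=\prod_{i>s}r_i(y_i)$.
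\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:towersound}
A tower system with a certificate has a solution.
\end{lemma}
\begin{proof}
Put $Q_j:=\prod_{i\geq j}r_i(y_i)$. Starting from $z=z^0$, we treat $j=s+1,\dots,k$ in turn. Before step $j$, the following will hold:
\begin{itemize}
\item $z\in P\cap\N^d$ and $z\geq z^0$;
\item $z(y_i)=v(z(x_i))$ for $i<j$, and $z(y_i)\equiv v(z(x_i))\pmod{Q_j}$ for $i\geq j$;
\item $\|z\|\leq Gu$, where $u:=v(z(x_j)-1)\geq T$.
\end{itemize}
These conditions hold initially, by (T1), (T2), and (T4).

By \eqref{eq:growth}, $\|z\|<2^u=v(z(x_j))$. Hence $\lambda:=(2^u-z(y_j))/r_j(y_j)$ is a positive multiple of $Q_{j+1}$. Replace $z$ by $z+\lambda r_j$. The new point lies in $P$ and satisfies the first $j$ equations.

For $i>j$, the entry at $y_i$ changes by a multiple of $Q_{j+1}$. The entry at $x_i$ is either unchanged or was already above $T$. So the remaining congruences hold modulo $Q_{j+1}$, by \eqref{eq:stable}. Finally, the new norm is at most $(1+H)v(z(x_j))$, which for $j<k$ is at most $Gv(z(x_{j+1})-1)$. After step $k$ we have a solution.\qed
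\end{proof}

\begin{lemma}\label{lem:towercomplete}
A tower system with a solution has a certificate.
\end{lemma}
\begin{proof}
Decompose a solution $z$ as in \eqref{eq:decomp}. Let $s$ be the number of indices $j$ with $z(x_j)\leq L$.

Fix $j>s$ and put $u:=v(z(x_j)-1)\geq T$. The entries of $z$ at $x_1,\dots,x_j$ and $y_1,\dots,y_{j-1}$ are at most $u+1$. On the other hand,
\[
z(y_j)=2^u>Gu\geq H+dH(u+1).
\]
Hence some $l$ has $g_l(y_j)>0$ and $\mu_l>u+1$. Put $r_j:=g_l$. Since $z\geq\mu_lg_l$, this integer vector vanishes at $x_1,\dots,x_j$ and $y_1,\dots,y_{j-1}$.

This determines $Q\leq H^d$. Now put
\[
\mu'_l:=\mu_l-Q\left\lfloor\frac{\max(0,\mu_l-T-1)}{Q}\right\rfloor,\qquad z^0:=q+\sum_l\mu'_l\,g_l .
\]
Then $\min(\mu_l,T+1)\leq\mu'_l<T+1+Q$. So $z^0$ is an integer point of $P$, congruent to $z$ modulo $Q$, and $\|z^0\|\leq H+dH(T+1+Q)\leq GT$. This gives (T1).

At each coordinate, $z$ and $z^0$ either agree or both exceed $T$. This gives (T2), and also (T4) in view of \eqref{eq:stable}. Each $r_j$ occurs in $z^0$ with a coefficient of at least $T+1$, so it vanishes wherever $z^0$ is at most $T$. This completes (T3).\qed
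\end{proof}

Certificates have polynomial size. Conditions (T1)--(T3) are checked directly, and (T4) by Proposition~\ref{prop:res}. We conclude:

\begin{theorem}\label{thm:tower}
Solvability of tower systems is in \NP.\qed
\end{theorem}

\section{\NP-completeness of \QST{} for tame models and under GCH}\label{sec:np}

We now reduce ordinal constraints to tower systems, by treating the coefficients of Cantor normal forms as integer unknowns.

A \emph{vector} of height $h$ is a tuple $a=(a[0],\dots,a[h])$ of natural numbers. Vectors are compared at the highest position where they differ. We put $a+0:=a$. If $l$ is the highest nonzero position of $b$, then $a+b$ agrees with $a$ above $l$, has $a[l]+b[l]$ at $l$, and agrees with $b$ below $l$. For any exponents $0=\varepsilon_0<\dots<\varepsilon_h$, the \emph{evaluation}
\[
a\ \mapsto\ \omega^{\varepsilon_h}a[h]+\dots+\omega^{\varepsilon_0}a[0]
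\]
preserves $<$ and $+$. A vector is \emph{finite} if it vanishes outside position $0$, in which case we identify it with $a[0]$. It is a \emph{limit} if it is nonzero and $a[0]=0$.

\begin{lemma}\label{lem:compress}
For each finite nonempty set $S$ of ordinals there is a set $E$ of $\mathcal{O}(|S|^2)$ exponents with the following properties. It contains $0$, $1$, and the highest and lowest exponents in the Cantor normal form of each nonzero member of $S$. The map sending a member of $S$ to the vector of its coefficients at $E$ preserves $<$ and all equations $a+b=c$ within $S$.
\end{lemma}
\begin{proof}
To the exponents listed, add the highest exponent at which $a$ and $b$ differ, for all distinct $a,b\in S$. Comparisons are then preserved. Sums are preserved because Cantor normal forms are added by the rule above, and the highest exponent of a nonzero second summand lies in $E$.\qed
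\end{proof}

In the next definition, $k_i$ stands for the $i$th relevant infinite cardinal, $k_{f(i)}$ bounds its cofinality, and $g_i$ stands for its preimage under $v$.

\begin{definition}
A \emph{symbolic solution} of height $h$ for an ordinal constraint $\Theta$ assigns a vector of height $h$ to each unknown. It also specifies:
\begin{itemize}
\item positions $1=q_1<\dots<q_\ell\leq h$, whose unit vectors are denoted $k_1,\dots,k_\ell$;
\item a number $f(i)\in\{1,\dots,i\}$ for each $i\leq\ell$;
\item a set of \emph{bound} indices $i\leq\ell$, containing $1$, and an infinite vector $g_i$ for each of them, with $g_1=k_1$.
\end{itemize}
For a limit vector $a$, let $f^*(a):=f(i)$ if its lowest nonzero position is some $q_i$, and $f^*(a):=1$ otherwise. Let $d_i:=1$ if $f(i)=i$, and $d_i:=k_1$ otherwise. We require:
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=*]
\item The atoms of $\Theta$ without $v$ or $\Cof$ hold. Here $\omega$ is read as $k_1$, and $|b|$ is read as $b$ if $b$ is finite and as the largest $k_i\leq b$ otherwise.
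\item For each atom $\Cof(a,b)$, the vector $a$ is a limit and $b=k_l$ for some $l\geq f^*(a)$.
\item For each atom $a=v(b)$, either $a,b$ are finite and $a[0]=v(b[0])$, or $a=k_i$ and $b=g_i$ for some bound $i$.
\item For consecutive bound indices $i'<i$,
\[
g_{i'}+d_{i'+1}+\dots+d_{i-1}\ <\ g_i\ \leq\ k_i .
\]
If moreover $g_i<k_i$ and $f(i)<i$, then $g_i$ is a limit and $f^*(g_i)\leq f(i)$.
\end{enumerate}
\end{definition}

\subsection{If $\Theta$ has a symbolic solution, then it has a solution}

This direction needs no hypothesis beyond ZFC.

\begin{lemma}\label{lem:symsound}
An ordinal constraint with a symbolic solution is solvable.
\end{lemma}
\begin{proof}
We shall choose cardinals $\omega=\lambda_1<\dots<\lambda_\ell$. Position $q_1$ receives the exponent $1$, and position $q_i$ with $i>1$ receives the exponent $\lambda_i$. Every other positive position receives the successor of the preceding exponent. Let $\hat a$ be the resulting evaluation of $a$.

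Since $\omega^\lambda=\lambda$ for uncountable cardinals $\lambda$, we have $\hat k_i=\lambda_i$. If $k_i$ is the largest of $k_1,\dots,k_\ell$ not exceeding $a$, then $|\hat a|=\lambda_i$. So the atoms in (S1) hold for any choice of the cardinals. Note also that $\hat a$ depends only on $\lambda_1,\dots,\lambda_{i-1}$ when $a<k_i$.

We choose the $\lambda_i$ recursively so that
\begin{equation}\label{eq:inv}
\cf\lambda_i\leq\lambda_{f(i)},\qquad\text{and}\qquad\lambda_i=v(\hat g_i)\ \text{ if $i$ is bound.}
\end{equation}
For a limit vector $a$, the cofinality of $\hat a$ is $\cf\lambda_i$ if its lowest nonzero position is $q_i$, and is $\omega$ otherwise. Therefore \eqref{eq:inv} gives
\begin{equation}\label{eq:cof}
\cf\hat a\leq\lambda_{f^*(a)}
\end{equation}
as soon as $\hat a$ is defined. For $i=1$, \eqref{eq:inv} holds. Let $i>1$.

\smallskip\noindent\textbf{Case $i$ not bound.} If $f(i)=i$, let $\lambda_i:=\lambda_{i-1}^+$. Otherwise let $\lambda_i:=\lambda_{i-1}^{+\omega}$, the $\omega$th cardinal after $\lambda_{i-1}$, which has cofinality $\omega$.

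\smallskip\noindent\textbf{Case $i$ bound and $g_i=k_i$.} Put $\nu_0:=\lambda_{i-1}$, $\nu_{n+1}:=v(\nu_n+1)$, and $\lambda_i:=\sup_n\nu_n$. This is a fixed point of $v$ above $\lambda_{i-1}$, of cofinality $\omega$.

\smallskip\noindent\textbf{Case $i$ bound and $g_i<k_i$.} Here $\hat g_i$ is already defined; put $\lambda_i:=v(\hat g_i)$. Let $i'$ be the preceding bound index. For infinite $\beta$ we have $v(\beta+1)\geq v(\beta)^+$ and $v(\beta+\omega)\geq v(\beta)^{+\omega}$. Hence the choices made in the first case, together with (S4), give
\[
\lambda_{i-1}\leq v(\hat g_{i'}+\hat d_{i'+1}+\dots+\hat d_{i-1})<\lambda_i .
\]
If $f(i)<i$, then (S4) and \eqref{eq:cof} give $\cf\lambda_i=\cf\hat g_i\leq\lambda_{f^*(g_i)}\leq\lambda_{f(i)}$.

\smallskip
This completes the recursion. The $\Cof$-atoms hold by (S2) and \eqref{eq:cof}, and the $v$-atoms by (S3) and \eqref{eq:inv}.\qed
\end{proof}

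\subsection{The converse holds under GCH, and for tame solutions}

Call a solution of an ordinal constraint \emph{plain} if it has two properties. Every uncountable value is equinumerous with the left side of some atom $a=v(b)$. The first argument of every $\Cof$-atom is less than the countable ordinal $\omega^\omega$.

\begin{lemma}\label{lem:plain}
If $\Sigma_\Lambda$ has a tame solution, then some branch of it has a plain solution.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compress} to $1$, $\omega$, and all $\alpha_j$ and $\delta_j$. Evaluate the vectors at the exponents $0,1,2,\dots$, obtaining ordinals $\alpha'_j,\delta'_j<\omega^\omega$. This preserves order, sums, and being a limit, and it leaves the values up to $\omega$ unchanged.

Keep every countable $n_c$. Replace an uncountable $n_c$ with $c\in C_j$ by $\omega$ if $c\in O$, and by $v(\alpha'_{j+1})$ otherwise.

Condition (A1) is preserved. So is (A4), since its cardinal sums involve only countable cells. Condition (A3) holds because all the new limit ordinals have cofinality $\omega$.

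For (A2), consider first the ordinal cells in $C_j$. If $\delta_j$ is finite, nothing changes; otherwise their new sum is $\omega=|\delta'_j|$. Consider next the other cells in $C_j$. If $\alpha_{j+1}\leq\omega$, nothing changes; otherwise one of them was uncountable, so their new sum is $v(\alpha'_{j+1})$.

In the corresponding solution of a branch, every uncountable value has cardinality $v(\alpha'_{j+1})$ for some $j$, and this term is named in the branch. So the solution is plain.\qed
\end{proof}

\begin{lemma}\label{lem:symcomplete}
Suppose that $\Theta$ has a plain solution, or that $\Theta$ has a solution and GCH holds. Then $\Theta$ has a symbolic solution of height $\mathcal{O}(|\Theta|^2)$.
\end{lemma}
\begin{proof}
Let $\omega=\kappa_1<\dots<\kappa_\ell$ list $\omega$ and the cardinalities of the infinite values. Declare $i$ bound if $i=1$ or $\kappa_i$ is the left side of an atom $a=v(b)$. In the plain case all indices are bound. Under GCH every infinite cardinal is a value of $v$. So in both cases each $\kappa_i$ is $v(\gamma_i)$ for a unique $\gamma_i$, and
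\begin{equation}\label{eq:gammas}
\omega=\gamma_1<\dots<\gamma_\ell,\qquad\gamma_i\leq\kappa_i .
\end{equation}
In the plain case put $f(i):=i$. Otherwise let $f(i)$ be the least $l$ with $\cf\kappa_i\leq\kappa_l$. Put $\eta_i:=1$ if $f(i)=i$, and $\eta_i:=\omega$ otherwise.

Apply Lemma~\ref{lem:compress} to the values of the unknowns, to $1$, to all $\kappa_i$ and $\gamma_i$, and to the partial sums of $\gamma_{i'}+\eta_{i'+1}+\dots+\eta_{i-1}$ for consecutive bound indices $i'<i$. These are $\mathcal{O}(|\Theta|)$ ordinals. Each $\kappa_i$ is a power of $\omega$, so it becomes a unit vector $k_i$, with $q_1=1$. For bound $i$, let $g_i$ be the vector of $\gamma_i$. Conditions (S1) and (S3) follow at once.

Suppose that one of these ordinals is a limit $\beta$ whose vector has lowest nonzero position $q_i$. Then the Cantor normal form of $\beta$ ends with a multiple of $\kappa_i$, so $\cf\beta=\cf\kappa_i$.

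In the plain case, this can happen for the first argument of a $\Cof$-atom only with $i=1$. This gives (S2). Condition (S4) reduces to \eqref{eq:gammas}.

Under GCH, the minimality of $f(i)$ shows that, for each of these limits $\beta$ with vector $a$,
\begin{equation}\label{eq:min}
\cf\beta\leq\kappa_l\quad\Longrightarrow\quad f^*(a)\leq l .
\end{equation}
This gives (S2). If $f(i)<i$, then $\kappa_i$ is singular. Since $v(\beta+1)=v(\beta)^+$ is regular for infinite $\beta$, the ordinal $\gamma_i$ is then a limit, and $\cf\gamma_i=\cf\kappa_i\leq\kappa_{f(i)}$. By \eqref{eq:min}, the last clause of (S4) holds. It also follows that $\gamma_{i-1}+\eta_i\leq\gamma_i$ for every $i>1$. Hence
\[
\gamma_{i'}+\eta_{i'+1}+\dots+\eta_{i-1}\leq\gamma_{i-1}<\gamma_i\leq\kappa_i ,
\]
which gives the rest of (S4).\qed
\end{proof}

\subsection{Design and analysis of the decision algorithm}

On input $\Phi$, the nondeterministic algorithm $\mathcal{A}$ proceeds as follows.
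\begin{enumerate}
\item Produce a normal conjunction $\varphi$ by Lemma~\ref{lem:normal}.
\item Guess and check a layout $\Lambda$ within the bounds of Lemma~\ref{lem:layout}, and choose a branch $\Theta$ of $\Sigma_\Lambda$.
\item Guess a height within the bound of Lemma~\ref{lem:symcomplete}, the positions $q_i$, the function $f$, and the bound indices. Introduce a vector of unknown natural numbers for each unknown of $\Theta$, each $g_i$, and each partial sum in (S4).
\item Guess which entries are zero, which alternatives hold in (S1)--(S4), and the deciding position of each strict comparison. Check the requirements that these guesses settle. The guesses and the remaining requirements form a tower system.
\item Accept if the procedure of Theorem~\ref{thm:tower} accepts this system.
\end{enumerate}
Every step takes polynomial time. Lemmas~\ref{lem:symsound}, \ref{lem:lift}, and \ref{lem:normal} give part (a) of the next proposition. Lemmas~\ref{lem:normal}, \ref{lem:layout}, \ref{lem:plain}, and \ref{lem:symcomplete} give parts (b) and (c).

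\begin{proposition}\label{prop:alg}
Let $\Phi$ be a \QST-formula.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\mathcal{A}$ accepts $\Phi$, then $\Phi$ is satisfiable.
\item If $\Phi$ has a tame model, then $\mathcal{A}$ accepts $\Phi$.
\item If GCH holds and $\Phi$ is satisfiable, then $\mathcal{A}$ accepts $\Phi$.\qed
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
The following problems are \NP-complete:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item whether a \QST-formula without $\omega$ has a model in $\V_\omega$;
\item whether a \QST-formula has a tame model;
\item assuming GCH, whether a \QST-formula is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), conjoin $\rk(x)\in\omega$ for each variable $x$. For (ii), conjoin $|s|\subseteq\omega$ for each subterm $|s|$. The models of the new formula are exactly the models sought, and all of them are tame. So Proposition~\ref{prop:alg} places all three problems in \NP.

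Satisfiability of conjunctions of literals $x=y\setminus z$ and $x\neq y\setminus z$ is \NP-hard \cite{CDMO1}. A satisfiable conjunction of this kind has a hereditarily finite model \cite[Sec.~2]{CDMO4}. So all three problems are \NP-hard.\qed
\end{proof}

In particular, each of these problems reduces in polynomial time to integer programming. Without GCH, the algorithm still has an exact meaning.

\begin{corollary}
If ZFC is consistent, then ZFC proves that $\Phi$ is satisfiable if and only if $\mathcal{A}$ accepts $\Phi$.
\end{corollary}
\begin{proof}
Whether $\mathcal{A}$ accepts $\Phi$ is settled by a finite computation, whose outcome ZFC proves. If it accepts, use Proposition~\ref{prop:alg}(a). Otherwise, by part (c), ZFC${}+{}$GCH proves that $\Phi$ is unsatisfiable. That theory is consistent, by G\"odel's relative consistency theorem.\qed
\end{proof}

The hypothesis in Theorem~\ref{thm:main}(iii) cannot simply be dropped.

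\begin{theorem}\label{thm:indep}
If ZFC is consistent, then it neither proves nor refutes that the satisfiability problem for \QST{} is decidable.
\end{theorem}
\begin{proof}
Decidability holds under GCH. For the other direction we use Easton's theorem \cite{Eas70}. Assume GCH, and let $F$ be a nondecreasing cardinal-valued function on a set of infinite regular cardinals, with $\cf F(\kappa)>\kappa$. Then $2^\kappa=F(\kappa)$ holds throughout the domain of $F$ in some cofinality-preserving generic extension.

Start from the constructible universe $L$, and let $R\subseteq\N$ be the halting set. Put $i_0:=0$. Put $i_{n+1}:=i_n+2$ if $n\in R$, and $i_{n+1}:=i_n+1$ otherwise. Let $F(\aleph_j):=\aleph_{i_{n+1}}$ for $i_n\leq j<i_{n+1}$. In the extension, $R$ is still the halting set and $v(\omega+n)=\aleph_{i_n}$ for all $n$. So there the formula
\[
|\lev(\omega+n)|\in|x|\ \wedge\ |x|\in|\lev(\omega+n+1)|
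\]
is satisfiable exactly when $n\in R$.\qed
\end{proof}

\section{Undecidability in the presence of unionset or powerset}\label{sec:undec}

The relation $x\subseteq\Pow(y)$ is equivalent to $\bigcup x\subseteq y$, so either operator expresses it. Let $\mathbb{U}$ consist of the propositional combinations of atoms
\[
x=y\setminus z,\qquad x=\{y\},\qquad x=\lev(y),\qquad|x|=|y|,\qquad x\subseteq\Pow(y).
\]
We show that multiplication of positive finite cardinalities is existentially expressible in $\mathbb{U}$.

The Boolean operators, membership, each fixed hereditarily finite set, and $|x|\leq|y|$ are existentially expressible in $\mathbb{U}$. So is finiteness, by $|x|\neq|x\cup\{x\}|$. A finite rank $n$ will be represented by the set $\V_n$, that is, by a finite $x$ with $x=\lev(x)$. Its successor is represented by $\lev(\{x\})$.

For finite $n\geq3$, write $U\approx_nW$ if
\[
|U\cap\V_i|=|W\cap\V_i|\qquad\text{for all $i\leq n$ with }i\equiv n\pmod2 .
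\]
We shall enforce these unboundedly many equations with just two. The idea is to grow a set at the speed of the hierarchy, adding $U$ and removing $W$. Once this set falls behind, it cannot catch up.

Let $\Gamma(U,W,\zeta,n)$ state that there are sets $X,Y$ such that
\begin{gather*}
\emptyset\notin X\cup Y\cup W,\qquad X\cap W=\emptyset,\qquad|X\cap\V_n|=|\V_{n-3}|,\\
(X\cup W)\setminus(U\cup\{\zeta\})\subseteq\Pow(Y),\qquad Y\setminus\{\zeta\}\subseteq\Pow(X).
\end{gather*}
Fix $z:=\{0,2\}$ and $z':=\{0,1,2\}$. Both have rank $3$ and contain $\emptyset$. Put
\[
\Delta(U,W,n)\ :=\ \Gamma(U,W,z,n)\wedge\Gamma(W,U,z',n).
\]

\begin{lemma}\label{lem:race}
Let $k\geq4$ be finite, and let $U,W$ be disjoint from $\V_k$, with $|U|,|W|\leq v(k-1)$. Then $\Delta(U,W,n)$ implies $U\approx_nW$.
\end{lemma}
\begin{proof}
Put $d_i:=|U\cap\V_i|-|W\cap\V_i|$. Suppose that the claim fails, and let $j\leq n$ be least with $j\equiv n\pmod 2$ and $d_j\neq0$. Then $j>k$. Since we shall use only that $z$ has rank $3$, we may assume by symmetry that $d_j<0$.

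Take witnesses $X,Y$ for $\Gamma(U,W,z,n)$, and put $x_i:=|X\cap\V_i|$ and $y_i:=|Y\cap\V_i|$. A member of $(X\cup W)\cap\V_{i+1}$ lies in $U\cup\{z\}$ or is a nonempty subset of $Y\cap\V_i$. A member of $Y\cap\V_{i+1}$ is $z$ or a nonempty subset of $X\cap\V_i$. Hence $x_i=y_i=0$ for $i\leq3$, and
\begin{equation}\label{eq:rec}
x_{i+1}\leq2^{y_i}+d_{i+1},\qquad y_{i+1}\leq2^{x_i}\qquad(i\geq3).
\end{equation}
In particular $x_3=v(0)$, $x_4\leq v(1)$, and $x_{i+2}\leq2^{2^{x_i}}+d_{i+2}$ for $i\geq3$. Following the indices of the parity of $n$, we get $x_i\leq v(i-3)$ for $3\leq i<j$, and then $x_j<v(j-3)$.

Now let $i\geq j$ and $x_i<v(i-3)$, and put $\tau:=v(i-1)$. Then $\tau\geq v(k)\geq16$ and $|U|\leq\log_2\tau$. Therefore
\[
x_{i+2}\leq2^{2^{v(i-3)-1}}+|U|\leq\sqrt{\tau}+\log_2\tau<\tau .
\]
By induction $x_n<v(n-3)$, contrary to $\Gamma(U,W,z,n)$.\qed
\end{proof}

Put $s_3:=z$ and $s_{i+1}:=\{s_i\}$, so that $s_i$ has rank $i$. A \emph{$z$-triple} is a set $\{z,s_j,s_i\}$ with $3<j<i$. Define $s'_i$ and \emph{$z'$-triples} in the same way from $z'$.

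\begin{lemma}\label{lem:raceconv}
Let $U$ be a finite set of $z'$-triples and $W$ a finite set of $z$-triples. If $U\approx_nW$, then $\Delta(U,W,n)$ holds with hereditarily finite witnesses.
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat $\Gamma(U,W,z,n)$. Take a finite $N>n$ with $U\cup W\subseteq\V_N$. Write $\Pow^+(S)$ for $\Pow(S)\setminus\{\emptyset\}$. Recursion on rank defines sets $X,Y$ such that
\[
X=\V_N\cap\big(\{z\}\cup U\cup(\Pow^+(Y)\setminus W)\big),\qquad Y=\V_N\cap\big(\{z\}\cup\Pow^+(X)\big).
\]
Neither contains $\emptyset$, so neither $z$ nor $z'$ is a subset of $X$ or of $Y$. Hence $z'\notin Y$, and the sets $\{z\}$, $U$, $\Pow^+(Y)$ are pairwise disjoint.

As $W$ contains no singletons, induction shows that $s_i\in X\cap Y$ for $3\leq i<N$. Therefore $W\subseteq\Pow^+(Y)$ and $X\cap W=\emptyset$. It follows that \eqref{eq:rec} holds with equality for $3\leq i<N$, and that $x_3=0$ and $x_4=1$. Since $U\approx_nW$, we obtain $x_n=v(n-3)$. The two inclusions in $\Gamma$ hold by construction.\qed
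\end{proof}

Let $\Pi(U,A,r,n)$ state that $5\leq r<n<\omega$ and that there are $W,C_0,C_1$ such that
\begin{gather}
C_0\subseteq\Pow(C_1\cup\V_r),\quad C_1\subseteq\Pow(C_0\cup\V_r),\quad C_0\cap\V_r=C_1\cap\V_{r+1}=\emptyset,\label{eq:pi1}\\
U\subseteq C_0\subseteq\V_n,\quad W\subseteq C_1,\quad\lev(C_1)=\V_n,\quad A\subseteq\V_r\setminus\V_{r-1},\label{eq:pi2}\\
|U|,\,|W\cup A|\leq|\V_{r-2}|,\quad\Delta(U,W,n),\quad\Delta(U,W\cup A,n-1).\label{eq:pi3}
\end{gather}

\begin{lemma}\label{lem:mult}
If $\Pi(U,A,r,n)$ holds, then $n=r+2b$ for some integer $b\geq1$, and $|U|=|A|\cdot b$. Conversely, let $a,b\geq1$. For every sufficiently large $r$ there are $U,A$ with $|A|=a$ such that $\Pi(U,A,r,r+2b)$ holds with hereditarily finite witnesses.
\end{lemma}
\begin{proof}
By \eqref{eq:pi1}, a member of $C_0$ or $C_1$ of rank $i>r$ has an element of rank $i-1$ in the other set. Only $C_0$ can have members of rank $r$, and neither has members of lower rank. By induction, the ranks of the members of $C_0$ are congruent to $r$ modulo $2$, and those of $C_1$ to $r+1$. Since $C_1$ has a member of rank $n-1$, we get $n=r+2b$ with $b\geq1$.

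Put $u_i:=|U\cap\V_i|$ and $w_i:=|W\cap\V_i|$, and let $i\in\{r,r+2,\dots,n-2\}$. Lemma~\ref{lem:race}, with $k=r-1$, gives
\[
u_i=w_i,\qquad u_{i+1}=w_{i+1}+|A| .
\]
By parity, $w_{i+1}=w_i$ and $u_{i+2}=u_{i+1}$. Hence $u_{i+2}=u_i+|A|$. Since $u_r=0$, we obtain $|U|=u_n=|A|\cdot b$.

For the converse, let $r\geq a+6$ satisfy $v(r-2)\geq a(b+1)$, and put $n:=r+2b$. For $i\geq r-1$, the set
\[
T_i:=\big\{\{z,s_j,s_{i-1}\}\mid4\leq j<a+4\big\}
\]
consists of $a$ triples of rank $i$. Define $T'_i$ in the same way from $z'$. With $I:=\{r,r+2,\dots,n-2\}$, put
\begin{gather*}
A:=T_{r-1},\qquad U:=\bigcup_{i\in I}T'_i,\qquad W:=\bigcup_{i\in I}T_{i+1},\\
C_0:=U\cup\{s_i,s'_i\mid i\in I\},\qquad C_1:=W\cup\{s_{i+1},s'_{i+1}\mid i\in I\}.
\end{gather*}
Then \eqref{eq:pi1}, \eqref{eq:pi2}, and the size bounds in \eqref{eq:pi3} hold. Moreover $U\approx_nW$ and $U\approx_{n-1}W\cup A$, so Lemma~\ref{lem:raceconv} gives the rest of \eqref{eq:pi3}.\qed
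\end{proof}

\begin{theorem}\label{thm:undec}
Satisfiability of $\mathbb{U}$-formulae is undecidable, both over all sets and over the hereditarily finite sets. Hence the same holds for \QST{} extended with either $\bigcup$ or $\Pow$.
\end{theorem}
\begin{proof}
Let $x_1,x_2,x_3$ be finite nonempty sets. By Lemma~\ref{lem:mult}, $|x_3|=|x_1|\cdot|x_2|$ holds if and only if there are $U,A,U',A',r,n$ such that
\begin{gather*}
\Pi(U,A,r,n),\qquad\Pi(U',A',r,n),\\
|A|=|x_1|,\qquad|A'|=1,\qquad|U'|=|x_2|,\qquad|U|=|x_3| .
\end{gather*}
All witnesses can be taken hereditarily finite. Addition is expressed by disjoint union. So every polynomial equation can be effectively turned into a $\mathbb{U}$-formula that is satisfiable, in either sense, exactly when the equation has a solution in positive integers. The latter problem is undecidable \cite{Mat93}.\qed
\end{proof}

\section{Related and future work}

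Decision procedures for multilevel syllogistic with cardinality go back to Ferro, Omodeo, and Schwartz \cite{FOS80}; see also \cite[Sec.~11.1]{COP01}. Cantone, Cutello, and Ferro \cite{CCF88} proved decidability for the extension with singleton and rank comparison, and for the extension with the operator here called $\lev$. Theorem~\ref{thm:main}(ii) gives an \NP{} bound for the union of these two rank languages. For singleton alone, \NP-completeness is due to Cantone, Omodeo, and Policriti \cite{COP90}.

The plan of building a Boolean model first and repairing the singleton atoms afterwards comes from \cite{CDMO4}. The repair made there changes both ranks and cardinalities. Lemma~\ref{lem:lift} uses a permutation instead, which preserves them.

For flat finite sets with linear cardinality constraints, Kuncak and Rinard \cite{KR07} proved membership in \NP. Cristi\'a and Rossi \cite{CR21} gave a decision procedure for finite sets with integer intervals; in \QST, intervals are differences of ordinals.

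Semenov \cite{Sem84} proved the decidability of Presburger arithmetic extended by a suitable fast-growing function. The observation that the largest value of such a function dominates the other terms, which underlies Lemma~\ref{lem:towercomplete}, goes back to his work. Chistikov, Mansutti, and Starchak \cite{CMS24} placed integer programming with $2^x$ in \NP{} by quantifier elimination. Theorem~\ref{thm:tower} is a counterpart for the tower function, with a different proof.

Cantone, Cutello, and Policriti \cite{CCP90} reduced Hilbert's tenth problem to unquantified set theory by combining cardinality with the Cartesian product. Without cardinality and membership, the product leads to \textsf{NEXPTIME}-completeness \cite{CU26}. Theorem~\ref{thm:undec} uses no product. It contrasts with the decidability of multilevel syllogistic with unionset \cite{CFS87}, and with powerset and singleton \cite{Can91}. Coding a set of integers into a theory by forcing, as in Theorem~\ref{thm:indep}, has a precedent in the monadic theory of $\omega_2$ \cite{GMS83}.

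\medskip
Three questions are left open here. Does Theorem~\ref{thm:undec} survive if $\lev$ is replaced by rank comparison? Can one decide which \QST-formulae ZFC proves \emph{unsatisfiable}? Finally, our deterministic reduction to integer programming passes through membership in \NP. A direct translation of low degree, like the quadratic one of \cite{CDMO4}, would be more useful in a proof verifier.

\appendix
\section{Residues of the sizes of the finite levels}

We prove the elementary facts about $v(n)\bmod Q$ used in Sec.~\ref{sec:tower}.

\begin{proposition}\label{prop:res}
Let $Q\geq1$. The residue $v(n)\bmod Q$ is the same for all integers $n\geq2\log_2Q+1$. For arbitrary $n$ and $Q$ in binary, it can be computed in polynomial time from a guess that has polynomial size and is verifiable in polynomial time.
\end{proposition}
\begin{proof}
Let $Q_0:=Q$, and let $Q_{i+1}$ be Euler's totient of $Q_i$. Every $Q_i$ with $i\geq1$ is even or equal to $1$, and the totient of an even number is at most half of it. Hence $Q_h=1$ for $h:=\lfloor\log_2Q\rfloor+1$.

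Let $a\geq\log_2Q$. Then $2^a$ is divisible by the largest power of $2$ dividing $Q_i$. By Euler's theorem, applied to the odd part of $Q_i$, the residue $2^a\bmod Q_i$ therefore depends only on $a\bmod Q_{i+1}$.

If $n\geq2\log_2Q+1$, then $v(n-i)\geq n-i\geq\log_2Q$ for all $i\leq h$. Downward induction from $i=h$ shows that $v(n-i)\bmod Q_i$ does not depend on $n$. The case $i=0$ is the first claim.

For the second claim, guess the prime factorizations of the $Q_i$, with primality certificates \cite{Pra75}. Compute $v(n)\bmod Q_i$ recursively. If $Q_i=1$, or $n=0$, or $v(n-1)<\log_2Q$, compute it directly. Otherwise compute $v(n-1)\bmod Q_{i+1}$, take the least $a\geq\log_2Q$ with that residue, and return $2^a\bmod Q_i$. The recursion has depth at most $h$.\qed
\end{proof}

\end{document}
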